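# No Complexity Dichotomy for Strongly Well-Supported DL Programs with a Fixed EL Ontology and DL-Atom, unless NP = coNP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen's strongly well-supported semantics raises the consistency problem for description logic programs with tractable ontologies from NP to $\Sigma_2^P$. Killen and You asked whether this increase can be isolated. We study the question when the ontology and the DL-atoms are fixed and the rules are the input.

For every nondecreasing polynomial-time function $g$, we construct an $\mathcal{EL}$ ontology and one DL-atom whose consistency problem is complete for NP with an oracle. The oracle decides satisfiability of circuits with at most $g(s)$ inputs and padding of length $s$. The DL-atom applies the constraint operator to two negated concept names. If NP $\neq$ coNP, it follows that infinitely many complexities occur between NP and $\Sigma_2^P$, and that the cases in NP are not recursively enumerable. In contrast, Shen's weak semantics has a decidable dichotomy between NP and $\Sigma_2^P$ for $\mathcal{ALCHI}$ ontologies with concept queries, provided that roles receive only positive input.

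## 1 Introduction

A description logic program (DL program) [6] is a logic program whose rules may consult an ontology. Each consultation is a DL-atom, which sends the extensions of some predicates to the ontology and then poses a query. For instance, the body of $q(t)\leftarrow DL[A\uplus p;B](t)$ asserts $A(e)$ for every true atom $p(e)$ and asks whether $B(t)$ follows. The constraint operator $\cap^-$ sends information about false atoms, so a DL-atom need not be monotone.

Shen [17] excludes circular justifications by requiring a rule body to hold in every interpretation between the atoms derived so far and the candidate answer set. His strong semantics requires this of all body literals, and his weak semantics only of the positive ones. For ontologies with polynomial-time entailment, the requirement moves the consistency problem from NP to $\Sigma_2^P$ [1, 10]. Killen and You [10] ask whether the added complexity can be isolated. They give a sufficient condition for membership in NP, called alignment, and a stricter *bound* semantics that stays in NP.

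A complete answer would say, for any given ontology and DL-atoms, on which of the two levels the programs using them lie. There is reason to expect such an answer. Queries mediated by $\mathcal{EL}$ ontologies are completely classified [13], and those mediated by $\mathcal{ALCHI}$ ontologies obey a decidable dichotomy [2, 8].

We call an ontology together with finitely many DL-atoms an *interface*. In an *$\mathcal{EL}$ interface*, the ontology is in $\mathcal{EL}$ and every assertion sent to it is atomic, because $\cap^-$ is applied only to negated concept names. We prove that

1. under the strong semantics, every nondecreasing polynomial-time bound on the nondeterminism of the second level is realized by an $\mathcal{EL}$ interface with one DL-atom (Theorem 1),
2. if NP $\neq$ coNP, these interfaces realize an infinite strict chain of classes between NP and $\Sigma_2^P$ (Theorem 2),
3. under the same assumption, the $\mathcal{EL}$ interfaces with consistency in NP form a $\Sigma^0_2$-complete set, so no recursively enumerable syntactic condition describes exactly these interfaces (Theorem 3), and
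4. under the weak semantics, every $\mathcal{ALCHI}$ interface with concept queries and only positive role inputs is NP-complete or $\Sigma_2^P$-complete, and one can decide which (Theorem 4).

The assumption in (2) and (3) is necessary, since NP = coNP implies NP $=\Sigma_2^P$.

Section 2 gives the preliminaries. Section 3 motivates the construction (3.1), presents it (3.2), and treats the strong (3.3) and weak (3.4) semantics. Section 4 discusses related work, and Section 5 contains the proofs.

## 2 Preliminaries

An ontology $\mathcal O$ is a finite TBox with first-order semantics. $\mathcal{EL}$ concepts are built from concept names and $\top$ using $\sqcap$ and $\exists r.C$. The logic $\mathcal{ALCHI}$ adds negation, inverse roles and role inclusions. Elements of a model can be duplicated in these logics, so it is immaterial whether unique names are assumed.

Programs are ground and nondisjunctive. Each comes with a finite set of constants, and predicates have arity at most two. An interpretation is a set of ground atoms. A *range* is a pair $(E,I)$ of interpretations with $E\subseteq I$.

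A DL-atom has the form $\phi=DL[S_1\,\mathrm{op}_1\,p_1,\dots,S_k\,\mathrm{op}_k\,p_k;Q](c)$, where each $S_i$ is a concept or role and $Q$ is a concept. For an interpretation $F$, the set $query_\phi(F)$ contains

- $S(\mathbf e)$ if $S\uplus p$ occurs in $\phi$ and $p(\mathbf e)\in F$,
- $\neg S(\mathbf e)$ if $S\cup^- p$ occurs in $\phi$ and $p(\mathbf e)\in F$,
- $\neg S(\mathbf e)$ if $S\cap^- p$ occurs in $\phi$ and $p(\mathbf e)\notin F$.

In particular, $\neg A\cap^- p$ asserts $A(e)$ whenever $p(e)$ is false. A DL-atom is *aligned* if no predicate occurs in it both with $\cap^-$ and with another operator [10].

**Definition 1.** We write $F\models\phi$ if $\mathcal O\cup query_\phi(F)\models Q(c)$. Plain atoms and $\mathbf{not}$ are evaluated as usual. For a literal or rule body $\omega$, we write $(E,I)\models\omega$ if $F\models\omega$ whenever $E\subseteq F\subseteq I$.

**Definition 2** ([17]). Let $\Gamma(E,I)=\{head(r)\mid r\in\mathcal P,\ (E,I)\models body(r)\}$. An interpretation $I$ is a *strongly well-supported answer set* of $\mathcal P$ if the stages $E_0=\emptyset$, $E_{k+1}=\Gamma(E_k,I)$ stay inside $I$ and reach $I$. *Weakly* well-supported answer sets are defined likewise, except that literals with $\mathbf{not}$ are evaluated in $I$ alone.

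We mean the strong semantics unless we say otherwise. A program is *consistent* if it has an answer set. The bound semantics [10] replaces each range check by one call to the ontology. It uses the intersection of the sets $query_\phi(F)$ over the range for $\phi$, and their union for $\mathbf{not}\ \phi$.

Hardness and equivalence refer to polynomial-time many-one reductions unless stated otherwise.

## 3 Complexity over a Fixed Interface

### 3.1 Motivation

**Definition 3.** An *interface* $\mathcal I=(\mathcal O,\Phi)$ consists of an ontology and a finite set of DL-atoms. A program is *over* $\mathcal I$ if its ontology is $\mathcal O$ and each of its DL-atoms arises from a member of $\Phi$ by renaming predicates injectively and changing the query constant. DL-atoms may occur with either sign. $\mathrm{Cons}(\mathcal I)$ is the consistency problem for these programs.

We call $\mathcal I$ an *$\mathcal{EL}$ interface* if $\mathcal O$ is in $\mathcal{EL}$, all queries are concept names, and every input is $S\uplus p$ or $\neg A\cap^- p$, for a concept or role name $S$ and a concept name $A$.

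Over an $\mathcal{EL}$ interface, each call to the ontology takes polynomial time. The standing assumption of [10] therefore holds, and the bound semantics is NP-complete.

For a literal $\omega\in\{\phi,\mathbf{not}\ \phi\}$ with $\phi\in\Phi$, the problem $\mathrm{Rng}(\omega)$ asks whether $(E,I)\models\omega$. Its input is a set of constants, a query constant and a range. We call $\omega$ *paddable* if an instance can be converted in polynomial time to an equivalent one over any given superset of its constants. These range problems determine the complexity of consistency.

**Lemma 1.** Let $\mathcal I$ be an interface.

(a) Answer sets can be recognized in polynomial time with oracles for the range problems of $\mathcal I$. Hence $\mathrm{Cons}(\mathcal I)$ is in NP relative to these oracles. It is NP-hard under both semantics.

(b) Let $L\in\mathrm{NP}$ have a nonempty complement that reduces to $\mathrm{Rng}(\omega)$, where $\omega$ is paddable. Then $\mathrm{Cons}(\mathcal I)$ is $\mathrm{NP}^L$-hard, even if all DL-literals are copies of $\omega$. If $\omega$ is positive, this also holds for the weak semantics.

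An $\mathcal{EL}$ ontology cannot tell whether two individuals are distinct, but a range check under $\mathbf{not}$ can.

**Example 1.** Let $\mathcal O=\{\exists h.R_0\sqcap\exists h.R_1\sqsubseteq Bad\}$ and
$$\phi=DL[R_1\uplus p,\ \neg R_0\cap^- p,\ h\uplus edge;\ Bad](c).$$
An interpretation gives each constant the colour $R_0$ or $R_1$. If all $p$-atoms lie in $I\setminus E$, then $(E,I)\models\mathbf{not}\ \phi$ exactly when $c$ has at most one $edge$-successor in $I$. The test is blind, however, to two successors whose $p$-atoms both lie in $E$.

Such tests can recognize a grid, and a grid can hold a computation. The difficulty is the blindness at the end of the example. A range may fix the colours of any constants, and it can then route arbitrary circuits through them undetected.

We therefore allow arbitrary circuits and limit the number of their *inputs*, using two devices.

- An input is read from a whole grid, all of which must have the same colour. If both values can be read, then no colour in the grid is fixed, so the tests work there.
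- Every grid lists some nodes, including one of its own exactly once, and all lists must have the same sum of colours modulo 2. This forces each input to appear on the list of every other, whichever colours are fixed. A computation inside the grid bounds the length of its list.

### 3.2 An Ontology that Limits Nondeterminism

**Definition 4.** A *budget* is a nondecreasing function $g:\mathbb N\to\mathbb N$ such that $g(s)$ is computable in time polynomial in $s$. $\mathrm{SAT}_g$ is the set of pairs $(\chi,1^s)$ in which $\chi$ is a satisfiable Boolean circuit with at most $g(s)$ inputs.

If $g$ is bounded, then $\mathrm{SAT}_g$ is in P. If $g(s)=s$, it is NP-complete.

A *tile system* is a finite set $\Theta$ with relations $H,V\subseteq\Theta^2$ and subsets $Start$, $Right$, $Top$ and $Act$. A *tiling* is a map $\tau:[0,w)\times[0,m)\to\Theta$ in which horizontal neighbours are related by $H$ and vertical neighbours by $V$. We require that $\tau(0,0)\in Start$, that $Right$ holds exactly on the last column, and that $Top$ holds exactly on the last row.

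**Lemma 2.** From a polynomial-time machine for a budget $g$, one can compute a tile system with the following properties.

- (T0) If $(t,t')\in H$, then $t\notin Right$, $t'\notin Start$, and $t,t'$ agree on $Top$. If $(t,t')\in V$, then $t\notin Top$, $t'\notin Start$, and $t,t'$ agree on $Right$.
- (T1) Every tiling has an *order* $n$, with $1\le n<\min(w,m)$ and $n\le g(w)$, such that $\tau(i,j)\in Act$ iff $i<n$.
- (T2) Given $n,s$ in unary with $1\le n\le g(s)$, a tiling of order $n$ can be computed in polynomial time.

The *data names* of our ontology are the concepts $Self$ and $T_t$ for $t\in\Theta$, and the roles $h,v,o,d,l,r,e_0,e_1$. The roles $h$ and $v$ form grids, $o$ points to the origin of a grid, and $d$ points to list entries. The remaining roles are circuit wires.

A set of tiles in an axiom abbreviates one axiom for each $T_t$ with $t$ in the set. For a word $u$ of roles, $\exists u.C$ denotes nested restrictions, with $\exists\varepsilon.C=C$. The *test* $G:u\sim u'$ stands for the axioms
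$$G\sqcap\exists u.R_b\sqcap\exists u'.R_{1-b}\sqsubseteq Bad\qquad(b=0,1).$$
We omit $G$ when it is $\top$.

**Definition 5.** The TBox $\mathcal T_g$ has the following axioms, for all $a,b\in\{0,1\}$, tiles $t,t'$ and roles $\rho$.

**(O1)** The tests $h\sim h$, $\ v\sim v$, $\ hv\sim vh$, $\ ho\sim o$, $\ vo\sim o$, $\ hd\sim dh$, $\ Start:o\sim\varepsilon$ and $Self:d\sim\varepsilon$.

**(O2)** The tile constraints
$$\begin{aligned}
&T_t\sqcap T_{t'}\sqsubseteq Bad\ \text{ and }\ T_t\sqcap\exists d.T_{t'}\sqsubseteq Bad&&\text{if }t\ne t',\\
&T_t\sqcap\exists h.T_{t'}\sqsubseteq Bad&&\text{if }(t,t')\notin H,\\
&T_t\sqcap\exists v.T_{t'}\sqsubseteq Bad&&\text{if }(t,t')\notin V.
\end{aligned}$$

**(O3)** $R_b\sqcap T_t\sqcap\exists o.\top\sqcap\exists d.\top\sqcap\exists h.Full_b\sqcap\exists v.Full_b\sqsubseteq Full_b$. The $h$-conjunct is dropped if $t\in Right$, and the $v$-conjunct if $t\in Top$.

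**(O4)** The parity axioms
$$\begin{gathered}
(\Theta\setminus Act)\sqsubseteq Par_0,\qquad Act\sqcap\exists d.R_b\sqcap\exists hv.Par_a\sqsubseteq Par_{a\oplus b},\\
Start\sqcap Par_a\sqsubseteq Seen_a,\qquad\exists\rho.Seen_a\sqsubseteq Seen_a,\qquad Seen_0\sqcap Seen_1\sqsubseteq Bad.
\end{gathered}$$

**(O5)** $Act\sqcap Self\sqsubseteq Listed$, $\quad Act\sqcap\exists hv.Listed\sqsubseteq Listed$, $\quad Start\sqcap Listed\sqsubseteq Var$.

**(O6)** $\exists e_b.(Var\sqcap Full_b)\sqsubseteq True$, $\quad\exists l.True\sqcap\exists r.True\sqsubseteq True$.

**(O7)** $\exists\rho.Bad\sqsubseteq Bad$, $\quad Bad\sqsubseteq Goal$, $\quad True\sqsubseteq Goal$.

To obtain $\mathcal O_g$, conjoin a new name $Col$ to every left-hand side of $\mathcal T_g$ and to the filler of every existential restriction. Then add
$$A_1\sqcap B_0\sqsubseteq R_1,\qquad A_0\sqcap B_1\sqsubseteq R_0,\qquad R_0\sqsubseteq Col,\qquad R_1\sqsubseteq Col.$$
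Let $\lambda$ list $S\uplus p_S$ for all data names $S$, and put
$$\phi_g=DL[A_1\uplus p,\ \neg A_0\cap^- p,\ B_1\uplus q,\ \neg B_0\cap^- q,\ \lambda;\ Goal](c).$$
Finally, let $\mathcal I_g=(\mathcal O_g,\{\phi_g\})$.

A constant $e$ receives a colour when exactly one of $p(e)$ and $q(e)$ is true. Otherwise the axioms (O1)–(O7) ignore it. This third possibility keeps positive occurrences of $\phi_g$ tractable. Negative occurrences lead to the following problem.

**Definition 6.** A *network* is a finite set of nodes with assertions over the data names and a root from which all nodes are reachable. Each node is *free*, or *pinned* to 0 or 1. A *colouring* $\kappa$ assigns 0 or 1 to every node $y$, respects the pins, and adds the assertions $R_{\kappa(y)}(y)$.

$\mathrm{Net}_g$ is the set of networks in which $\mathcal T_g$ derives $Goal$ at the root under some colouring. A network is *clean* if $Bad$ is derived under no colouring.

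**Lemma 3.** $\mathrm{Rng}(\phi_g)$ is in P. The literal $\mathbf{not}\ \phi_g$ is paddable, and the complement of its range problem is equivalent to $\mathrm{Net}_g$.

By (O7), every network that is not clean belongs to $\mathrm{Net}_g$. These networks are easy to recognize.

**Lemma 4.** Cleanness is decidable in polynomial time.

A node is *$b$-full* if $Full_b$ is derived there under some colouring. It is *live* if it is both 0-full and 1-full. Live nodes are free. A *variable* is a node at which $Var$ is derived, which does not depend on the colouring.

For each $b$-full variable $x$, fix one derivation of $Full_b(x)$. Let $D_b(x)$ be the set of nodes at which it applies (O3). The next two lemmas formalize the two devices of Section 3.1.

**Lemma 5.** The following hold in a clean network.

(a) A live variable $x$ is the corner $x[0,0]$ of a rectangle of distinct live nodes $x[i,j]$ whose tiles form a tiling. The $h$- and $v$-edges leaving these nodes are exactly those of the rectangle.

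(b) Distinct live variables have disjoint rectangles.

(c) If $D_0(x)$ meets $D_1(x')$, then $x=x'$ and $x$ is live.

**Lemma 6.** A clean network with $s$ nodes has at most $g(s)$ live variables.

By Lemma 5(c), only live variables present a real choice. A clean network is thus a circuit within the budget, and every such circuit can be represented.

**Proposition 1.** $\mathrm{Net}_g$ and $\mathrm{SAT}_g$ are equivalent.

**Theorem 1.** For every budget $g$, the $\mathcal{EL}$ interface $\mathcal I_g$ is computable from a polynomial-time machine for $g$, and $\mathrm{Cons}(\mathcal I_g)$ is $\mathrm{NP}^{\mathrm{SAT}_g}$-complete. Recognizing answer sets over $\mathcal I_g$ is polynomial-time Turing equivalent to $\mathrm{SAT}_g$.

**Example 2.** Let $g(s)=\lceil\log_2(s+1)\rceil^2$. Answer sets over $\mathcal I_g$ can be recognized in quasi-polynomial time. A polynomial-time algorithm would solve 3-SAT with $n$ variables in time $2^{O(\sqrt n)}$, by taking $s=2^{\lceil\sqrt n\rceil}$. This would contradict the exponential time hypothesis.

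### 3.3 The Strong Semantics

We now choose budgets by Ladner's delayed diagonalization [12]. A bar denotes complement.

**Lemma 7.** Let $\mathcal K$ be P or NP, and let $f$ be a budget with $\overline{\mathrm{SAT}_f}\notin\mathcal K$. There is a budget $g\le f$ with $\overline{\mathrm{SAT}_g}\notin\mathcal K$ and $\overline{\mathrm{SAT}_f}\notin\mathcal K^{\mathrm{SAT}_g}$.

**Theorem 2.** Assume NP $\neq$ coNP. There are classes
$$\Sigma_2^P=\mathcal C_0\supsetneq\mathcal C_1\supsetneq\mathcal C_2\supsetneq\dots\supsetneq\mathrm{NP}$$
such that, for each $k$, consistency over some $\mathcal{EL}$ interface with one DL-atom is $\mathcal C_k$-complete. For $k\ge1$, this problem is neither in NP nor coNP-hard.

Call an $\mathcal{EL}$ interface *easy* if its consistency problem is in NP. Even without a dichotomy, one might hope to describe the easy interfaces by a more generous form of alignment.

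**Theorem 3.** Assume NP $\neq$ coNP. The set of easy interfaces is $\Sigma^0_2$-complete under computable reductions. In particular, neither it nor its complement is recursively enumerable.

One might instead hope to refine the bound semantics until it departs from Shen's only where his is expensive. This is also impossible.

**Corollary 1.** Assume NP $\neq$ coNP. Consider any semantics whose consistency problem is decidable uniformly over all $\mathcal{EL}$ interfaces and is in NP over each fixed one. It disagrees with the strong semantics on the consistency of some program over an easy interface.

The construction has a consequence that does not involve rules. An assertion is a *brave* consequence of an ABox if it follows from a subset that is consistent with the ontology [3].

**Corollary 2.** Assume P $\neq$ NP. There are an $\mathcal{EL}$ ontology extended by one disjointness axiom, an ABox signature and an atomic query for which brave entailment is in NP, but is neither in P nor NP-hard.

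### 3.4 The Weak Semantics

Every $\mathcal I_g$ is NP-complete under the weak semantics, since $\mathrm{Rng}(\phi_g)$ is in P. More generally, a positive range check is an ordinary ontology-mediated query, because the models of an extended ontology can make the choice of $F$. We use the following consequence of the dichotomy for constraint satisfaction [4, 19].

**Fact** ([2] and [8, Section 9]). Fix an $\mathcal{ALCHI}$ TBox, a finite signature $\Sigma$ and a concept name $A$. Deciding whether a given $\Sigma$-ABox entails $A(c)$ is in P or is coNP-complete. An alternative that holds can be computed from the TBox, $\Sigma$ and $A$.

**Theorem 4.** Let $\mathcal I$ be an interface whose ontology and concepts are in $\mathcal{ALCHI}$ and whose role inputs use only $\uplus$. Weakly well-supported consistency over $\mathcal I$ is NP-complete or $\Sigma_2^P$-complete, and an alternative that holds can be computed from $\mathcal I$. The same alternative holds for the strong semantics on programs over $\mathcal I$ whose negative DL-atoms are aligned.

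Among these interfaces, intermediate complexity therefore requires unaligned DL-atoms under $\mathbf{not}$.

## 4 Discussion

We have shown that, unless NP = coNP, the cost of strong well-supportedness cannot be isolated by an exact effective criterion on ontologies and DL-atoms. Sufficient conditions such as alignment, and approximations such as the bound semantics, must miss some easy interfaces. Killen and You [10] give semantic reasons to prefer Shen's strong variant to his weak one. Theorems 2–4 show a computational price of that preference.

The closest earlier results are non-dichotomy theorems for constraint satisfaction and ontology-mediated querying. Feder and Vardi [7] obtain one by adding inequality to monotone monadic SNP. Lutz and Wolter [15] use functional roles, and the idea of checking grid cells by colours is taken from them. Lutz, Seylan and Wolter [14] obtain one for $\mathcal{EL}$ with closed roles. Our interfaces have no inequality, functional roles or closed roles.

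Hernich et al. [9] encounter the obstacle of precoloured inputs in guarded logics with counting, and address it with a version of Ladner's theorem for partially specified runs. Here, fixed colours also disable the checks on the shape of the data. The monochromatic grids and the parity comparison address this further difficulty. Limited nondeterminism goes back to Kintala and Fischer [11]. The programs in Lemma 1 use the saturation technique known from the ultimate stable semantics [5].

Our DL-atom applies $\cap^-$ to negated concept names, as the definitions of [10, 17] permit. If only names are allowed as inputs, one can replace $\neg A\cap^-p$ by $A'\cap^-p$ and add $\neg A'\sqsubseteq A$ for a fresh name $A'$. This preserves the truth value of the DL-atom, although the ontology then leaves $\mathcal{EL}$. We do not know whether one unaligned predicate suffices in Theorem 2, where we use two. We also leave open whether Theorem 4 extends to arbitrary role inputs.

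## 5 Proofs

**Proof of Lemma 1.** (a) The stages of Definition 2 increase, so there are polynomially many. Each requires one range query per DL-literal. NP-hardness holds without DL-atoms [16].

(b) Let $K\in\mathrm{NP}^L$. A witness $y$ for $x\in K$ lists the choices of the oracle machine, the oracle's answers, and certificates for the positive answers. Thus $x\in K$ iff some $y$ of a fixed polynomial length passes a polynomial-time check and $k$ strings computed from $x,y$ lie outside $L$. By repeating a fixed non-member of $L$, we make $k$ a polynomial in $|x|$ alone.

Reduce these strings to instances $(E^j,I^j)$ of $\mathrm{Rng}(\omega)$, for $1\le j\le k$. After padding and renaming, all instances have the same constants and query constant, independently of $y$. From $x$ we can build a circuit with input $y$ whose outputs are the result $acc$ of the check and, for each input atom $\alpha$ of $\omega$, bits $lo_{j,\alpha}$ and $hi_{j,\alpha}$. These say whether $\alpha\in E^j$ and whether $\alpha\in I^j$.

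The program guesses $y$ by rules $y_i\leftarrow\mathbf{not}\ y_i'$ and $y_i'\leftarrow\mathbf{not}\ y_i$. It evaluates the gates by acyclic rules $z\leftarrow z_1,z_2$ and $z\leftarrow\mathbf{not}\ z_1$. With a superscript $j$ denoting a fresh copy of the predicates, it also contains
$$\alpha^j\leftarrow lo_{j,\alpha},\qquad\alpha^j\leftarrow hi_{j,\alpha},ok_j,\qquad ok_j\leftarrow\omega^j,$$
$$fail\leftarrow\mathbf{not}\ fail,\mathbf{not}\ ok_j,\qquad fail\leftarrow\mathbf{not}\ fail,\mathbf{not}\ acc.$$

Let $M$ be an answer set. Since $M=\Gamma(M,M)$, it omits $fail$ and contains $acc$ and all $ok_j$. It describes the circuit on some input $y$, and its $j$-th copy is $I^j$. Until $ok_j$ is derived, the $j$-th copy of each stage lies within $E^j$. The range that first satisfies $\omega^j$ therefore covers $(E^j,I^j)$. Hence $(E^j,I^j)\models\omega$ for all $j$, and $x\in K$.

Conversely, let $y$ be a witness and let $M$ be the corresponding interpretation. Its stages derive the guess, the true gates, the sets $E^j$, the atoms $ok_j$ and the sets $I^j$, and nothing else. So $M$ is an answer set. If $\omega$ is positive, then $\mathbf{not}$ applies only to plain atoms, where the two semantics agree. ∎

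**Proof of Lemma 2.** Take a deterministic polynomial-time machine with one tape, bounded on the left, that first scans its whole input. Let it accept exactly the words $\mathtt 1^n\mathtt 0^s$ with $1\le n\le g(s)$, and let accepting configurations repeat. We use the usual tiles for computation tables.

A tile records the contents of a cell and of its two neighbours, including the state where the head is present and a marker where a neighbour is missing. It also records the initial symbol of its column, and flags for the bottom and top rows. The relation $H$ matches overlapping contents and row flags. The relation $V$ applies the transition function, preserves initial symbols and border markers, and forbids the bottom flag in the upper tile.

Bottom tiles show their initial symbol, with the initial state exactly at the left border. Through $H$ and the border tiles, we require the initial symbols to spell a word in $\mathtt 1^+\mathtt 0^*\square^+$, where $\square$ is the blank. We omit tiles in which the head would cross a border, and top tiles with a non-accepting state. $Start$ consists of the bottom left tiles, and $Right$ and $Top$ of the tiles on those borders. $Act$ consists of the tiles with initial symbol $\mathtt 1$.

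The tilings are then the accepting computation tables on words $\mathtt 1^n\mathtt 0^s$ with $w>n+s$. The initial scan gives $m>n$, and $n\le g(s)\le g(w)$. This proves (T1), and running the machine gives (T2). Pairs that violate (T0) occur in no tiling and can be deleted. ∎

**Proof of Lemma 3.** All asserted facts are atomic, and all right-hand sides are concept names. Entailment is therefore forward chaining. Because of $Col$, the atom $\phi_g$ is true iff $c$ is coloured and $\mathcal T_g$ derives $Goal(c)$ from the data restricted to the coloured constants. This condition is monotone in the data and colour assertions.

A range allows $(p(e),q(e))$ to vary over a subcube of $\{0,1\}^2$, independently of all other atoms. Every subcube with more than one point contains $(0,0)$ or $(1,1)$. Choose such a point wherever possible, and take the data from $E$. The resulting $F$ has the least set of data and colour assertions in the range. Hence $(E,I)\models\phi_g$ iff $F\models\phi_g$, which is decidable in polynomial time.

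To decide whether *some* $F$ in the range satisfies $\phi_g$, we may take the data from $I$ and colour every constant that can be coloured. If $c$ cannot be coloured, the answer is no. Otherwise, delete the constants that cannot be coloured, and then those unreachable from $c$. Declare a remaining constant free if it admits both colours, and pinned otherwise. This gives an equivalent instance of $\mathrm{Net}_g$, and every network arises in this way from an easily computed range.

For padding, make all new atoms false. The new constants then have no colour. ∎

**Proof of Lemma 4.** View a colouring as a vector over $\mathbb F_2$ indexed by the free nodes. The colour of each node is an affine function of this vector.

The axioms (O2) do not depend on the colouring. An instance of a test fires when the colours of two particular nodes differ. A derivation of $Seen_a$ chooses certain paths and $d$-successors. Under any colouring $\kappa$, the same choices derive $Seen_{\ell(\kappa)}$, where $\ell$ is the sum of the colours of the chosen $d$-successors.

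Thus every way of deriving $Bad$ is available either always, or exactly when two particular affine functions differ. Affine functions that differ somewhere differ at zero or at a unit vector. It suffices to try the colourings in which at most one free node has colour 1. ∎

In the next two proofs, $y\approx z$ means that $y$ and $z$ have the same colour under every colouring. Equivalently, $y=z$ or both are pinned to the same colour. In a clean network, a test $G:u\sim u'$ ensures $y\approx z$ for every $u$-successor $y$ and $u'$-successor $z$ of a node in $G$. We also use the following observation.

> (∗) Suppose $y\approx z$. If one of them is free, or if one admits colour 0 and the other admits colour 1, then $y=z$.

**Proof of Lemma 5.** (a) A live node $y$ has exactly one tile, by (O2) and (O3). Suppose that this tile is not in $Right$. Then $y$ has a 0-full $h$-successor and a 1-full $h$-successor. By $h\sim h$ and (∗), these coincide. This successor is live, hence free, so the same test shows that it is the only $h$-successor. Call it $y\cdot h$. Likewise, a live node outside $Top$ has a unique $v$-successor $y\cdot v$, which is live.

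The least height of a derivation of $Full_0$ decreases along these steps, so every sequence of them is finite. By (O2), consecutive tiles are related by $H$ or $V$. If $y$ is in neither $Right$ nor $Top$, then (T0) shows that $y\cdot h\cdot v$ and $y\cdot v\cdot h$ are both defined. They are equal by $hv\sim vh$ and (∗).

Let row 0 be $x,x\cdot h,\dots$, ending at the first node in $Right$. By (T0), either all or none of the nodes in a row lie in $Top$. If none do, their $v$-successors form another $h$-path, of which only the last node is in $Right$. Repeat until a row in $Top$ is reached. This defines $x[i,j]$, and the tiles form a tiling. The nodes are distinct, because the numbers of $h$-steps to $Right$ and of $v$-steps to $Top$ determine $i$ and $j$.

This determines all $h$-edges leaving nodes outside $Right$ and all $v$-edges leaving nodes outside $Top$. The last sentence of (a) must be narrowed to these edges: a node in $Right$ or $Top$ may have a further $h$- or $v$-edge, respectively, to a node without a tile. No later argument needs to exclude such edges.

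(b), (c) Let $x$ be a $b$-full variable. By (O3), every $y\in D_b(x)$ has an $o$-successor. We claim that every such successor is $\approx x$. For $y=x$, this is the test $Start:o\sim\varepsilon$. The tests $ho\sim o$ and $vo\sim o$ pass the claim from each node of the derivation to its children.

Consequently, if $D_b(x)$ meets $D_{b'}(x')$, then $x\approx x'$. For $b\ne b'$, observation (∗) gives $x=x'$, which proves (c). For live $x$, the set $D_0(x)$ is the whole rectangle and $x$ is free, so (∗) also gives (b). ∎

**Proof of Lemma 6.** Let $x$ be a live variable whose tiling has width $w$ and order $n$. By (T1) and Lemma 5(a), for $j<n$ the only $hv$-successor of $x[j,j]$ is $x[j+1,j+1]$. Since $Listed(x)$ is derived, some node $z_x=x[i,i]$ with $i<n$ is in $Self$.

For each $j<n$, choose a $d$-successor $y_j$ of $x[j,j]$. One exists by (O3). Call $y_0,\dots,y_{n-1}$ the *list* of $x$.

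*The node $z_x$ occurs exactly once on this list.* The test $Self:d\sim\varepsilon$ and (∗) give $y_i=z_x$. Suppose that $y_j=z_x$. We show by induction that $x[i+k,i]$ is a $d$-successor of $x[j+k,j]$ whenever $\max(i,j)+k<w$. The case $k=0$ is the supposition. For the step, the live node $x[j+k+1,j]$ has a $d$-successor. The test $hd\sim dh$ at $x[j+k,j]$, together with (∗), makes it equal to $x[i+k+1,i]$.

For the largest such $k$, one of the two nodes lies in the last column. By (O2) they have the same tile, so both lie in the last column. Hence $i=j$.

*The list of $x$ contains $z_{x'}$ for every live variable $x'$.* Put
$$\ell_x(\kappa)=\sum_{j<n}\kappa(y_j)\bmod 2.$$
The node $x[n,n]$ is not in $Act$, so it satisfies $Par_0$. Following the diagonal back, (O4) derives $Par_{\ell_x(\kappa)}$ at $x$, and then $Seen_{\ell_x(\kappa)}$ at the root. As the network is clean, $\ell_x(\kappa)=\ell_{x'}(\kappa)$ for every $\kappa$. Changing only the colour of the free node $z_{x'}$ changes $\ell_{x'}$, because that node occurs exactly once on the list of $x'$. It must therefore change $\ell_x$, so $z_{x'}$ is on the list of $x$.

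The nodes $z_{x'}$ are distinct by Lemma 5(b). Hence there are at most $n\le g(w)\le g(s)$ live variables. ∎

**Proof of Proposition 1.** Both problems have fixed positive and negative instances. For $\mathrm{Net}_g$, take a root with two oppositely pinned $h$-successors, and a root with no assertions.

*From $\mathrm{Net}_g$ to $\mathrm{SAT}_g$.* By Lemma 4, we may assume that the network is clean. Let it have $s$ nodes. We find its $b$-full nodes by evaluating the colouring that uses $b$ wherever possible. This also gives the set $X$ of live variables. For $\sigma:X\to\{0,1\}$ and a colouring $\kappa$, define
$$\begin{aligned}
W_\sigma&=\{(x,b)\mid x\text{ is a }b\text{-full variable, and }x\notin X\text{ or }\sigma(x)=b\},\\
W^\kappa&=\{(x,b)\mid x\text{ is a variable and }Full_b(x)\text{ is derived under }\kappa\}.
\end{aligned}$$
Since $Full_b(x)$ requires $\kappa(x)=b$, we have $W^\kappa\subseteq W_{\kappa|X}$.

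Conversely, given $\sigma$, assign colour $b$ to all of $D_b(x)$ for each $(x,b)\in W_\sigma$. This respects the pins. By Lemma 5(c), a conflict would require both $(x,0)$ and $(x,1)$ to lie in $W_\sigma$ for some live $x$, which is impossible. Any extension to a colouring $\kappa$ satisfies $W_\sigma\subseteq W^\kappa$.

By (O6), whether $True$ holds at the root is a monotone polynomial-time function of $W^\kappa$. So the network is in $\mathrm{Net}_g$ iff this function accepts some $W_\sigma$. We can build a circuit $\chi$ with inputs $X$ that evaluates it on $W_\sigma$. By Lemma 6, $(\chi,1^s)$ is an equivalent instance of $\mathrm{SAT}_g$.

*From $\mathrm{SAT}_g$ to $\mathrm{Net}_g$.* Let $\chi$ have inputs $0,\dots,n-1$. If $n=0$ or $n>g(s)$, decide the instance directly. Otherwise compute a tiling $\tau$ of order $n$. For each $k<n$ and each position $(i,j)$, create a free node $(k,i,j)$ with tile $\tau(i,j)$. Connect each of these $n$ grids by $h$ and $v$, put $(k,k,k)$ in $Self$, and define
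$$o(k,i,j)=(k,0,0),\qquad d(k,i,j)=\begin{cases}(j,i,j)&\text{if }j<n,\\(k,i,j)&\text{otherwise.}\end{cases}$$

Convert $\chi$ to a circuit of binary AND and OR gates over literals, and add one pinned node for each gate and literal. The literal "input $k$ has value $b$" has an $e_b$-edge to $(k,0,0)$. An AND gate has an $l$-edge to one argument and an $r$-edge to the other. An OR gate has both kinds of edge to both arguments. The output is the root, and unreachable nodes are discarded.

In every test, the two paths end at the same node. No axiom (O2) applies. Under $\kappa$, the only parity derived at $(k,0,0)$ is $\sum_{j<n}\kappa(j,j,j)\bmod 2$, which is independent of $k$. By (T0), no other node is in $Start$. The network is therefore clean. Moreover, each $(k,0,0)$ is a variable.

If $\sigma$ satisfies $\chi$, colouring grid $k$ with $\sigma(k)$ derives $True$ at the root. Conversely, if $\kappa$ derives $True$ at the root, then $k\mapsto\kappa(k,0,0)$ satisfies $\chi$, because $Full_b$ requires colour $b$. ∎

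**Proof of Theorem 1.** The construction is effective by Lemma 2. By Lemma 3 and Proposition 1, $\mathrm{Rng}(\phi_g)$ is in P and $\mathrm{Rng}(\mathbf{not}\ \phi_g)$ is equivalent to $\overline{\mathrm{SAT}_g}$. Lemma 1 gives both upper bounds and the hardness of consistency.

For the hardness of recognition, take a range $(E,I)$. Form the program with the facts $E$, the rules $\alpha\leftarrow ok$ for $\alpha\in I$, and the rule $ok\leftarrow\mathbf{not}\ \phi_g$. Then $I\cup\{ok\}$ is an answer set iff $(E,I)\models\mathbf{not}\ \phi_g$. ∎

**Proof of Lemma 7.** Effectively enumerate the clocked polynomial-time oracle machines $N_0,N_1,\dots$, deterministic if $\mathcal K=\mathrm P$ and nondeterministic otherwise. We define $g$ in phases.

- A witness for phase $2i$ is a string on which $N_i$, with the empty oracle, disagrees with $\overline{\mathrm{SAT}_g}$.
- A witness for phase $2i+1$ is a string on which $N_i^{\mathrm{SAT}_g}$ disagrees with $\overline{\mathrm{SAT}_f}$.

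Start in phase 0 with $g(0)=f(0)$. To define $g(s)$, run $s$ steps of a fixed exhaustive search for a witness for the current phase. The search writes arguments of $g$ in unary and looks up their values in one step, so it needs only values already defined. If it succeeds, advance to the next phase. Then put $g(s)=f(s)$ if the phase is even, and $g(s)=g(s-1)$ if it is odd. The function $g$ is nondecreasing, is at most $f$, and is computable in polynomial time.

Suppose that an even phase lasts forever. Then $g$ and $f$ agree from some $s_0$ on. So $\mathrm{SAT}_f$ reduces to $\mathrm{SAT}_g$, by checking the bound on the inputs and replacing $s$ with $\max(s,s_0)$. Hence $\overline{\mathrm{SAT}_g}\notin\mathcal K$, and a witness exists.

Suppose that an odd phase lasts forever. Then $g$ is bounded and $\mathrm{SAT}_g\in\mathrm P$. So $N_i^{\mathrm{SAT}_g}$ accepts a language in $\mathcal K$, and again a witness exists.

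In either case the search eventually succeeds, which is a contradiction. Every phase therefore has a witness. ∎

**Proof of Theorem 2.** Let $g_0(s)=s$, and obtain $g_{k+1}$ from $g_k$ by Lemma 7 with $\mathcal K=\mathrm{NP}$. Put $\mathcal C_k=\mathrm{NP}^{\mathrm{SAT}_{g_k}}$. As $g_{k+1}\le g_k$, checking the smaller bound reduces $\mathrm{SAT}_{g_{k+1}}$ to $\mathrm{SAT}_{g_k}$. Thus $\mathcal C_{k+1}\subseteq\mathcal C_k$.

The language $\overline{\mathrm{SAT}_{g_k}}$ lies in $\mathcal C_k$, but in neither $\mathcal C_{k+1}$ nor NP. For $k\ge1$, the class $\mathcal C_k$ is closed under reductions and omits the coNP language $\overline{\mathrm{SAT}_{g_0}}$, so it contains no coNP-hard problem. Theorem 1 supplies the interfaces. ∎

**Proof of Theorem 3.** An interface is easy iff *there is* a clocked nondeterministic polynomial-time machine that is correct on *all* programs over it. Correctness on one program is decidable, so this condition is $\Sigma^0_2$.

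For hardness, we reduce from finiteness of a recursively enumerable set $Z$, which is $\Sigma_2^0$-complete [18]. Use the construction of Lemma 7 with $f(s)=s$ and $\mathcal K=\mathrm{NP}$. Change it so that phase $2i+1$ ends when $s$ steps of the enumeration of $Z$ yield more than $i$ elements. A polynomial-time machine for $g$, and hence $\mathcal I_g$, is computable from an index of $Z$. Even phases end as before.

If $Z$ is finite, some odd phase lasts forever. Then $g$ is bounded and $\mathcal I_g$ is easy. If $Z$ is infinite, all phases end. Then $\overline{\mathrm{SAT}_g}\notin\mathrm{NP}$, and $\mathcal I_g$ is not easy by Theorem 1. ∎

**Proof of Corollary 1.** Otherwise an $\mathcal{EL}$ interface would be easy iff the two semantics agree on the consistency of all programs over it. This condition is $\Pi^0_1$, contradicting Theorem 3. ∎

**Proof of Corollary 2.** Add $R_0\sqcap R_1\sqsubseteq\bot$ to $\mathcal O_g$, and allow ABoxes over the data names, $R_0$ and $R_1$. A subset of such an ABox is consistent iff it gives no individual both colours. As in Lemma 3, brave entailment of $Goal(c)$ is equivalent to $\mathrm{Net}_g$, and hence to $\mathrm{SAT}_g$. Choose $g$ by Lemma 7 with $\mathcal K=\mathrm P$ and $f(s)=s$. ∎

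**Proof of Theorem 4.** Fix $\phi\in\Phi$ with query $Q$. Introduce fresh concept names $Dom$ and $Ans$, fresh names $X_p,In_p,Out_p$ for each unary input predicate $p$, and a fresh role $r_q$ for each binary input predicate $q$. Extend $\mathcal O$ by

- $Q\sqsubseteq Ans$, $\ In_p\sqsubseteq X_p$ and $Out_p\sqsubseteq\neg X_p$,
- $r_q\sqsubseteq S$ for each role input $S\uplus q$,
- $Dom\sqcap X_p\sqsubseteq S$, $\ Dom\sqcap X_p\sqsubseteq\neg S$ and $Dom\sqcap\neg X_p\sqsubseteq\neg S$ for concept inputs $S\uplus p$, $S\cup^-p$ and $S\cap^-p$, respectively,
- inclusions of $In_p$, $Out_p$, $\exists r_q.\top$ and $\exists r_q^-.\top$ in $Dom$.

Let $\Sigma$ consist of $Dom$ and all $In_p$, $Out_p$ and $r_q$. Encode a range by asserting $Dom(e)$ for every constant, $In_p(e)$ for $p(e)\in E$, $Out_p(e)$ for $p(e)\notin I$, and $r_q(e,e')$ for $q(e,e')\in E$.

This ABox entails $Ans(c)$ iff $(E,I)\models\phi$. Indeed, given a model that refutes $Ans(c)$, take the unary atoms of $F$ from the sets $X_p$ and its binary atoms from $E$. Then $F$ lies in the range and $F\not\models\phi$. Conversely, take a countermodel for some $F$ in the range, with distinct constants denoting distinct elements. Interpret $\Sigma$ as in the ABox, each $X_p$ as in $F$, and $Ans$ as $Q$. This gives a model of the extended ontology that refutes $Ans(c)$.

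Every $\Sigma$-ABox either contains a contradictory pair $In_p(e),Out_p(e)$, or encodes a range once the entailed $Dom$-assertions are added. By the Fact, $\mathrm{Rng}(\phi)$ is in coNP. If P $\neq$ NP, it is moreover in P or coNP-complete, and we can compute which. In the hard case, contradictory ABoxes are mapped to a fixed positive instance. One exists, since otherwise the ABox problem would be in P.

The weak semantics evaluates $\mathbf{not}\ \phi$ in a single interpretation. So does the strong semantics when $\phi$ is aligned [10]: take the atoms of predicates used with $\cap^-$ from $E$ and the others from $I$, which maximizes $query_\phi$. In both settings, consistency is therefore in NP relative to the problems $\mathrm{Rng}(\phi)$ for $\phi\in\Phi$. If P = NP, both alternatives of the theorem hold, so assume otherwise.

If all these problems are in P, consistency is NP-complete. Otherwise some $\mathrm{Rng}(\phi)$ is coNP-complete. Lemma 1(b) with $L=\mathrm{SAT}$ then gives $\Sigma_2^P$-completeness, provided that $\phi$ is paddable.

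To pad an instance, put all atoms that mention a new constant into $I\setminus E$. A countermodel for the padded instance is one for the original. Conversely, extend a countermodel for the original by interpreting every new constant as $c$, and extend $F$ by giving each new atom the value of the atom obtained by replacing its new constants with $c$. The two instances are thus equivalent. ∎
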